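\documentclass[11pt,a4paper]{article}
\title{Pointwise Total Variation Convergence\\ to a Gaussian Sequence Model\\ Need Not Preserve Sufficiency}
\author{Claude}
\date{Autonomous unpublished manuscript}

\usepackage{amssymb,amsmath,amsthm}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corr}{Corollary}

\newcommand{\dd}{\mathrm{d}}
\newcommand{\cd}{\,|\,}
\newcommand{\cip}{\mathrel{\perp\!\!\!\perp}}
\newcommand{\E}{{\mathbf E}}
\newcommand{\one}{{\mathbf 1}}
\newcommand{\FF}{\mathbb{F}}
\renewcommand{\AA}{\mathbb{A}}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\LL}{\mathcal{L}}

\begin{document}

\maketitle

\begin{abstract}
Conditional independence under a single probability measure survives limits in total variation. This note examines how far that remains true for families of measures, where conditional independence includes sufficiency. We construct a model of independent normal observations $X_0,X_1,\ldots$, with unit variances and with the mean vector ranging over a Borel set, in which $(X_1,X_2,\ldots)$ is not sufficient. Yet the model is, at every parameter value, the total variation limit of a sequence of models in which this statistic is sufficient. For each countable ordinal $\alpha\geq1$, some Gaussian model is reached after exactly $\alpha$ rounds of such limits. On a Polish parameter space, convergence that is uniform on compact sets always preserves conditional independence for families if and only if the space is $\sigma$-compact. Almost everywhere convergence of densities to a density does preserve sufficiency on standard Borel spaces, but it does not preserve general conditional independence for families.
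\end{abstract}

\section{Introduction}
\citet{lauritzen:24} proves that conditional independence passes to limits in total variation, and deduces the same for pointwise limits of densities. \citet{boeken:24} and \citet{boeken:26} apply the theorem to faithfulness and to testability. These results concern conditional independence under one measure. In the statistical theory of \citet{dawid:80}, developed further by \citet{constantinou:17} and \citet{forre:21}, a statement may also involve a non-random parameter, and sufficiency is the basic example. Lauritzen's proof extracts a subsequence that depends on the limiting measure, so it does not produce a conditional probability common to all parameter values. We ask whether the theorem and its corollary nevertheless extend.

The closest earlier work is due to \citet{blackwell:80}, who shows that no Borel function of a random binary sequence recovers its limit under every law for which the sequence converges in probability to a constant. \citet{blackwell:82} use this to separate Bayes sufficiency from sufficiency; see also \citet{mauldin:83} and \citet{weizsacker:96}. It gives a first counterexample to our question as well. Take the law of the sequence as parameter and append the $n$th term as an extra observation. The sequence is sufficient for each $n$, but not in the limit. This example depends on allowing arbitrary dependence between the terms, and it disappears for independent terms, whose averages recover the limit. It therefore leaves open whether the theorem extends to standard models, or to the modes of convergence used in asymptotic statistics.

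We show in Theorem~\ref{thm:main} that the extension fails even when the limit consists of independent normal observations with known variance and the statistic discards just one of them. In the models we construct, the number of rounds of limits needed to reach a model from those in which the statistic is sufficient is given exactly by a Baire class, and every countable ordinal occurs. A by-product is a Gaussian form of the example of Blackwell and Ramamoorthi. Theorem~\ref{thm:compact} identifies the Polish parameter spaces on which uniform convergence on compact sets restores Lauritzen's theorem. Theorem~\ref{thm:density} shows that his corollary on densities, unlike the theorem from which it was derived, does extend to sufficiency on standard Borel spaces.

\section{Preliminaries}
We write $\Vert P-Q\Vert=\sup_F|P(F)-Q(F)|$ and $\NN=\{1,2,\ldots\}$. Let $(P_\theta)_{\theta\in\Theta}$ be a family of probability measures on $(\Omega,\FF)$ and let $\AA,\BB,\HH$ be sub-$\sigma$-algebras of $\FF$. The \emph{extended conditional independence}
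$$\AA\cip(\BB,\theta)\cd\HH$$
means that for each $A\in\AA$ there is an $\HH$-measurable $Z^A:\Omega\to[0,1]$ such that
$$Z^A=P_\theta(A\cd\BB\vee\HH)\quad\text{a.s.\ $P_\theta$, for all }\theta\in\Theta.$$
We call $Z^A$ a \emph{common version}. For a single measure this is ordinary conditional independence. A statistic $T$ is \emph{sufficient} if the statement holds with $\AA=\FF$, with $\BB$ trivial and with $\HH=\sigma(T)$. When the family is a Markov kernel, $T$ is \emph{Bayes sufficient} if, under every prior, the observation and the parameter are conditionally independent given $T$.

The standard normal density and distribution function are $\varphi$ and $\Phi$. For a finite or infinite real sequence $\theta$ we put $G_\theta=\bigotimes_iN(\theta_i,1)$. A \emph{Gaussian sequence model} is a family of such measures on $\RR\times\RR^\NN$. On this space the coordinates are $X_0,X_1,\ldots$, and $T=(X_1,X_2,\ldots)$.

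Given a standard Borel space $\Theta$, let $\LL_0$ be the set of Markov kernels from $\Theta$ to $\RR\times\RR^\NN$ for which $T$ is sufficient. For a countable ordinal $\alpha\geq1$, let $\LL_\alpha$ consist of the kernels $P$ for which there are $P_1,P_2,\ldots\in\bigcup_{\beta<\alpha}\LL_\beta$ with
$$\Vert P_{n,\theta}-P_\theta\Vert\to0\quad\text{for every }\theta\in\Theta.$$
These sets increase with $\alpha$, and their union is closed under such limits. The \emph{level} of a kernel in the union is the least $\alpha$ for which it belongs to $\LL_\alpha$.

Let $\CC=\{0,1\}^\NN$ and let $x|n$ be the word formed by the first $n$ digits of $x$. A real function on $\CC$ is of Baire class $0$ if it is continuous, and of class $\alpha\geq 1$ if it is the pointwise limit of a sequence of functions of smaller classes. The Borel classes are denoted by $\Sigma^0_\alpha$ and $\Pi^0_\alpha$, beginning with the open and the closed sets at $\alpha=1$. We use the following facts from \citet{kechris:95}.
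\begin{enumerate}
\item[(K1)] A real Borel function on a Polish space has a continuous restriction to some dense $G_\delta$ set (Thm.\ 8.38).
\item[(K2)] For countable $\alpha\geq1$, a real function on $\CC$ is of Baire class $\alpha$ if and only if preimages of open sets are $\Sigma^0_{\alpha+1}$. Some indicator function is of class $\alpha$ and of no smaller class (Thms.\ 22.4, 24.3 and 24.10).
\item[(K3)] Every non-empty Borel subset of a Polish space is a continuous image of $\NN^\NN$ (Thm.\ 13.7).
\item[(K4)] A Polish space that is not $\sigma$-compact has a closed subset homeomorphic to $\NN^\NN$ (Hurewicz's theorem, Thm.\ 7.10).
\end{enumerate}

\section{A Gaussian sequence model}
We first show that a finite block of normal observations can imitate a coin of unknown bias $p$. The toss is the sign of the product of the observations, and under a suitable prior the block carries almost no further information about $p$.

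\begin{lemma}\label{lem:coin}
For every $\eta>0$ there are $m\in\NN$ and finitely supported probability measures $\nu_p$, $p\in[0,1]$, on $\RR^m$ such that
\begin{equation}\label{eq:toss}
|G_\theta(y_1\cdots y_m>0)-p|\leq\eta\quad\text{for all $\theta$ in the support of }\nu_p,
\end{equation}
and such that the mixtures $M_p=\int G_\theta\,\nu_p(\dd\theta)$ satisfy
\begin{equation}\label{eq:affine}
\Vert M_p-\{pM_1+(1-p)M_0\}\Vert\leq\eta.
\end{equation}
\end{lemma}
\begin{proof}
Let $m\geq2$ and $t=\sqrt{2\log m}$. Choose $a\in[-t/2,t/2]$ with $|\Phi(a)-p|\leq\Phi(-t/2)$. Let $J$ be uniform on $\{1,\ldots,m\}$ and, independently, let $\sigma$ be uniform among the vectors in $\{-1,1\}^m$ with product $1$. Define $\nu_p$ as the law of the vector given by $\theta_J=\sigma_Ja$ and $\theta_i=\sigma_it$ for $i\neq J$.

The observations can be written $Y_i=\sigma_iW_i$. Here $(J,W)$ is independent of $\sigma$, and given $J$ the $W_i$ are independent normal variables of unit variance, with mean $a$ for $i=J$ and mean $t$ otherwise. Let $B$ be the sign of $W_J$, and let $B'$ be the common sign of $\prod_iY_i$ and $\prod_iW_i$. Given $(J,\sigma)$, the event $B=1$ has probability $\Phi(a)$, while $B'\neq B$ has probability at most $m\Phi(-t)\leq1/t$. So the left side of (\ref{eq:toss}) is at most $1/t+\Phi(-t/2)$.

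Let $W'$ be obtained from $W$ by replacing $W_J$ with $|W_J|$. For $b=\pm1$ and $w\in\RR^m$, let $H_{b,w}$ be the law of $(\tau_i|w_i|)_{i\leq m}$, where $\tau$ is uniform among the sign vectors with product $b$. The conditional law of $Y$ given $(J,W)$ is $H_{B',W'}$. Hence $M_p$ is within $1/t$ of $\E H_{B,W'}$.

Put $\gamma=N(t,1)^{\otimes m}$. With respect to counting measure times $\gamma$, the pair $(B,W')$ has density
$$L_b(w)=\frac1m\sum_{i=1}^m\frac{\varphi(w_i-ba)}{\varphi(w_i-t)}\one_{\{w_i>0\}},$$
and $\int L_b\,\dd\gamma=\Phi(ba)$. For $v>0$ we have
$$\frac{\varphi(v-ba)}{\varphi(v-t)}=\exp\left\{\frac{t^2-a^2}{2}-(t-ba)v\right\}\leq me^{-tv/2}.$$
The terms of $L_b$ are independent under $\gamma$, so
$$\mathrm{Var}_\gamma(L_b)\leq\frac1m\int_0^\infty\frac{\varphi(v-ba)^2}{\varphi(v-t)}\,\dd v\leq\int_0^\infty\varphi(v-ba)e^{-tv/2}\,\dd v\leq\frac1t.$$
Thus $\int|L_b-\Phi(ba)|\,\dd\gamma\leq t^{-1/2}$ for both values of $b$. The measures $R_b=\int H_{b,w}\,\gamma(\dd w)$ do not depend on $p$, and we have shown that
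$$\Vert M_p-\{pR_1+(1-p)R_{-1}\}\Vert\leq\Delta:=t^{-1}+t^{-1/2}+\Phi(-t/2).$$
Using this also at $p=0$ and $p=1$ bounds the left side of (\ref{eq:affine}) by $2\Delta$. It remains to take $m$ so large that $2\Delta\leq\eta$.
\end{proof}

We now define the parameter set. Let $\mathcal W$ be the set of finite binary words, write $|w|$ for the length of $w$, and fix an enumeration of $\Lambda=\NN\times\mathcal W$. Choose numbers $\eta_\lambda>0$ with
$$\sum_{w\in\mathcal W}\eta_{(k,w)}\leq2^{-k}\quad\text{for every }k.$$
Let $m_\lambda$, $\nu_{\lambda,p}$ and $M_{\lambda,p}$ be given by Lemma~\ref{lem:coin} for $\eta=\eta_\lambda$, and divide the coordinates of $T$ into disjoint blocks of sizes $m_\lambda$, $\lambda\in\Lambda$.

We say that the block $\lambda=(k,w)$ \emph{fires} if the product of its coordinates is positive, and that it \emph{covers} $n$ if $k\leq n<|w|$. Among the blocks that fire and cover $n$, select one with the smallest $k$, breaking ties by the enumeration, and let $S_n=w|n$ for this block. If there is no such block, let $S_n$ consist of $n$ zeros. This defines Borel maps $S_n:\RR^\NN\to\{0,1\}^n$, whose digits we denote by $S_{n,j}$.

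For $\theta\in\RR^\NN$, define $\pi(\theta)\in\CC$ by letting $\pi(\theta)_j=1$ exactly when $\liminf_nG_\theta(S_{n,j}=1)>1/2$. Finally put
\begin{equation}\label{eq:theta}
\varepsilon_n(\theta)=G_\theta\bigl(S_n\neq\pi(\theta)|n\bigr),\qquad\Theta=\{\theta\in\RR^\NN:\varepsilon_n(\theta)\to0\}.
\end{equation}
Since $\theta\mapsto G_\theta$ is a Markov kernel, $\pi$, $\varepsilon_n$ and $\Theta$ are Borel. If $x\in\CC$ and the $G_\theta$-probability that $S_n$ equals $x|n$ tends to one, then $\pi(\theta)=x$ and $\theta\in\Theta$.

On $\Theta$, the statistics $S_n$ estimate $\pi(\theta)$ consistently. The next lemma shows that no single statistic can do their work.

\begin{lemma}\label{lem:priors}
Let $f_1,f_2,\ldots:\RR^\NN\to[0,1]$ be Borel and let $\delta>0$. There are continuous functions $F_1,F_2,\ldots$ on $\CC$, with $F_1$ constant, and for each $x\in\CC$ a probability measure $\rho_x$ on $\{\theta\in\Theta:\pi(\theta)=x\}$, such that
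\begin{equation}\label{eq:priors}
\left|\iint f_j\,\dd G_\theta\,\rho_x(\dd\theta)-F_j(x)\right|\leq\delta\quad\text{for all $j$ and }x.
\end{equation}
\end{lemma}
\begin{proof}
Give $\mathcal W\cup\{*\}$ the discrete topology, so that $\mathcal U=(\mathcal W\cup\{*\})^\NN$ is Polish. For $s\in\mathcal U$, let $K_s$ be the law on $\RR^\NN$ under which the blocks are independent and the block $\lambda=(k,w)$ has law $M_{\lambda,1}$ if $s_k=w$ and law $M_{\lambda,0}$ otherwise. This is a Markov kernel, so the functions $h_j(s)=\int f_j\,\dd K_s$ are Borel. By (K1) there are dense open sets $D_1\supseteq D_2\supseteq\cdots$ such that every $h_j$ has a continuous restriction to $D=\bigcap_rD_r$. Fix $s^0\in D$. Choose $l$ so large that $2^{-l}\leq\delta/2$ and
\begin{equation}\label{eq:osc}
|h_1(s)-h_1(s^0)|\leq\delta/2\quad\text{whenever $s\in D$ and $s_k=s^0_k$ for all }k\leq l.
\end{equation}

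We construct integers $l<k_1<k_2<\cdots$ and a point $u\in\mathcal U$, agreeing with $s^0$ in the first $l$ places, such that for every $r$:
\begin{enumerate}
\item[(a)] $u_{k_r}=*$, and every word $u_k$ with $k<k_r$ has length at most $k_r$;
\item[(b)] $s\in D_r$ whenever $s_{k_q}\in\{*\}\cup\{0,1\}^{k_{q+1}}$ for all $q<r$, and $s_k=u_k$ for all other $k<k_{r+1}$.
\end{enumerate}
To begin, take $k_1$ larger than $l$ and than the lengths of the words among $s^0_1,\ldots,s^0_l$, and put $u_k=*$ for $l<k\leq k_1$. Suppose that $k_1,\ldots,k_r$ and $u_1,\ldots,u_{k_r}$ are defined. Condition (b) allows only finitely many initial strings $(s_1,\ldots,s_{k_r})$. There is a single finite string $v$ such that $D_r$ contains every sequence that begins with one of them followed by $v$. Indeed, as $D_r$ is dense and open, we can lengthen $v$ to serve each initial string in turn. Append $v$ to $u$. Choose $k_{r+1}$ larger than the number of entries now defined and than the lengths of all words among them, and fill the remaining places up to and including $k_{r+1}$ with $*$. This completes the recursion.

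Let $\zeta_1,\zeta_2,\ldots$ be independent binary variables, where $\zeta_r=0$ with probability $1/r$. For $x\in\CC$, let $s(x,\zeta)$ be obtained from $u$ by writing the word $x|k_{r+1}$ in place $k_r$ for each $r$ with $\zeta_r=1$. By (b), $\zeta_r=0$ implies $s(x,\zeta)\in D_r$. Almost surely this happens for infinitely many $r$, and then $s(x,\zeta)\in D$ for all $x$. Since $s(x,\zeta)$ is continuous in $x$, bounded convergence shows that
$$\widetilde F_j(x)=\E\,h_j(s(x,\zeta))$$
is continuous. Put $F_j=\widetilde F_j$ for $j\geq2$ and $F_1=h_1(s^0)$. By (\ref{eq:osc}), $|\widetilde F_1-F_1|\leq\delta/2$.

Now fix $x$ and write $\lambda_r=(k_r,x|k_{r+1})$. Put $p_{\lambda_r}=1-1/r$, put $p_\lambda=1$ if $\lambda=(k,u_k)$ with $u_k\neq*$, and put $p_\lambda=0$ for all other blocks. Let $\rho_x=\bigotimes_\lambda\nu_{\lambda,p_\lambda}$. Then
$$\int G_\theta\,\rho_x(\dd\theta)=\bigotimes_\lambda M_{\lambda,p_\lambda},\qquad\E K_{s(x,\zeta)}=\bigotimes_\lambda\{p_\lambda M_{\lambda,1}+(1-p_\lambda)M_{\lambda,0}\}.$$
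The factors agree except at the blocks $\lambda_r$. By (\ref{eq:affine}), the two products are therefore within $\sum_r2^{-k_r}\leq2^{-l}\leq\delta/2$ of each other. This proves (\ref{eq:priors}).

It remains to check where $\rho_x$ is concentrated. Suppose that each block of $\theta$ lies in the support of the corresponding $\nu_{\lambda,p_\lambda}$, and let $k_r\leq n<k_{r+1}$. The block $\lambda_r$ covers $n$, and the blocks $\lambda_q$ with $q<r$ do not. Together with (a), this shows that every other block $\lambda=(k,w)$ which covers $n$ and has $k\leq k_r$ satisfies $p_\lambda=0$. If $\lambda_r$ fires and none of these other blocks does, then $S_n=x|n$. By (\ref{eq:toss}), the $G_\theta$-probability that $S_n$ differs from $x|n$ is thus at most
$$\frac1r+\sum_{\lambda\text{ covers }n}\eta_\lambda.$$
This tends to zero as $n\to\infty$, because $\sum_\lambda\eta_\lambda\leq1$ and each block covers only finitely many $n$. Hence $\theta\in\Theta$ and $\pi(\theta)=x$.
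\end{proof}

In particular $\pi$ maps $\Theta$ onto $\CC$. Taking $f_1=f$ and letting $\delta\to0$ gives a consequence that we shall use three times.

\begin{corr}\label{cor:constant}
Let $f:\RR^\NN\to[0,1]$ be Borel. If $\int f\,\dd G_\theta$ depends on $\theta\in\Theta$ only through $\pi(\theta)$, then it is constant on $\Theta$.
\end{corr}

\section{The main results}
Let $\Theta$ be the set in (\ref{eq:theta}). For a Borel function $g:\CC\to[0,1]$, consider the Gaussian sequence model
$$P^g_\theta=N\bigl(g(\pi(\theta)),1\bigr)\otimes G_\theta,\qquad\theta\in\Theta.$$
Only the mean of $X_0$ depends on the choice of $g$.

\begin{theorem}\label{thm:main}
The statistic $T$ is sufficient for $P^g$ if and only if $g$ is constant. For every countable ordinal $\alpha\geq1$, we have $P^g\in\LL_\alpha$ if and only if $g$ is of Baire class $\alpha$. Consequently every countable ordinal is the level of a Gaussian sequence model.
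\end{theorem}
\begin{proof}
Write $P=P^g$, $A=\{X_0>0\}$ and $\psi=\Phi\circ g$, so that $P_\theta(A)=\psi(\pi(\theta))$. If $g$ is constant, the conditional law of $X_0$ given $T$ is free of $\theta$, and $T$ is sufficient. Conversely, if $f(T)$ is a common version of $P_\theta(A\cd T)$, then $\int f\,\dd G_\theta=\psi(\pi(\theta))$, and $g$ is constant by Corollary~\ref{cor:constant}.

Suppose next that $g$ is of class $1$. Continuous functions on $\CC$ are uniform limits of functions of finitely many digits, so there are $g_n:\{0,1\}^n\to[0,1]$ with $g_n(x|n)\to g(x)$ for every $x$. Define $P_{n,\theta}$ by
\begin{equation}\label{eq:approx}
T\sim G_\theta,\qquad X_0\cd T\sim N\bigl(g_n(S_n(T)),1\bigr).
\end{equation}
Then $P_n\in\LL_0$. Since $\Vert N(a,1)-N(b,1)\Vert\leq|a-b|$, we have, with $x=\pi(\theta)$,
$$\Vert P_{n,\theta}-P_\theta\Vert\leq\varepsilon_n(\theta)+|g_n(x|n)-g(x)|\to0.$$
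Thus $P\in\LL_1$. The same bound for normal laws shows that pointwise convergence of functions on $\CC$ implies pointwise total variation convergence of the corresponding models. By induction, $P^g\in\LL_\alpha$ whenever $g$ is of class $\alpha\geq1$.

For the converse, assume that $P\in\LL_\alpha$. Choose an approximating sequence for $P$, then one for each of its terms of positive level, and so on. This gives a countable set $\mathcal Q$ of kernels, containing $P$, such that each member of positive level is the limit of a sequence of members of smaller levels. For $Q\in\mathcal Q$ of level zero, let $f_Q(T)$ be a common version of $Q_\theta(A\cd T)$. Then
\begin{equation}\label{eq:twice}
\left|\int f_Q\,\dd G_\theta-P_\theta(A)\right|=\left|\int\{f_Q(T)-\one_A\}\,\dd(P_\theta-Q_\theta)\right|\leq2\Vert Q_\theta-P_\theta\Vert.
\end{equation}

Fix real numbers $a<b$ and put $c=(a+b)/2$ and $\delta=(b-a)/6$. Apply Lemma~\ref{lem:priors} to the functions $f_Q$ to obtain continuous functions $F_Q$ and priors $\rho_x$. For every $Q\in\mathcal Q$ let
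$$d_Q(x)=\int\Vert Q_\theta-P_\theta\Vert\,\rho_x(\dd\theta).$$
The integrand is measurable, as the supremum defining it can be taken over a countable generating algebra. For $Q$ of level zero, (\ref{eq:priors}) and (\ref{eq:twice}) give
\begin{equation}\label{eq:base}
|F_Q(x)-\psi(x)|\leq\delta+2d_Q(x).
\end{equation}

Call a subset of $\CC$ \emph{correct at $x$} if it contains $x$ in case $\psi(x)\geq b$, and omits $x$ in case $\psi(x)\leq a$. We claim that for each $Q\in\mathcal Q$ of level $\beta$ there are sets $U_Q\in\Sigma^0_{\beta+1}$ and $V_Q\in\Pi^0_{\beta+1}$ that are both correct at every $x$ with $d_Q(x)<\delta$. For $\beta=0$, (\ref{eq:base}) shows that $U_Q=\{F_Q>c\}$ and $V_Q=\{F_Q\geq c\}$ will do. If $\beta>0$ and $Q$ is the limit of members $Q_n$ of smaller levels, put
$$U_Q=\bigcup_N\bigcap_{n\geq N}V_{Q_n},\qquad V_Q=\bigcap_N\bigcup_{n\geq N}U_{Q_n}.$$
These sets have the required classes, since $U_{Q_n}\in\Sigma^0_\beta$ and $V_{Q_n}\in\Pi^0_\beta$. By bounded convergence $d_{Q_n}(x)\to d_Q(x)$. So if $d_Q(x)<\delta$, then $U_{Q_n}$ and $V_{Q_n}$ are correct at $x$ for all large $n$, and hence so are $U_Q$ and $V_Q$. The claim follows by induction.

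As $d_P=0$, we have found, for all $a<b$, both a $\Sigma^0_{\alpha+1}$ set and a $\Pi^0_{\alpha+1}$ set that contain $\{\psi\geq b\}$ and are contained in $\{\psi>a\}$. A union over rational $b>a$ shows that $\{\psi>a\}\in\Sigma^0_{\alpha+1}$, and an intersection over rational $a<b$ shows that $\{\psi\geq b\}\in\Pi^0_{\alpha+1}$. Thus preimages of open sets under $\psi$, and hence under $g$, are $\Sigma^0_{\alpha+1}$. By (K2), $g$ is of class $\alpha$. The last assertion of the theorem now follows from the second part of (K2).
\end{proof}

The simplest case already shows that convergence of likelihood ratios in every $L_q$, $q<\infty$, does not help, and that sufficiency does not even survive approximately.

\begin{corr}\label{cor:simple}
Let $g(x)=x_1$ and $P=P^g$. There are $P_n\in\LL_0$ such that $\dd P_{n,\theta}/\dd P_\theta\to1$ in $L_q(P_\theta)$ for all $\theta\in\Theta$ and all $1\leq q<\infty$. However, every family $(Q_\theta)_{\theta\in\Theta}$ for which $T$ is sufficient satisfies $\sup_\theta\Vert Q_\theta-P_\theta\Vert>1/12$.
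\end{corr}
\begin{proof}
Use (\ref{eq:approx}) with $g_n(w)=w_1$, and put $c=\pi(\theta)_1$. The likelihood ratio is $1$ when $S_{n,1}(T)=c$. Otherwise it equals $\varphi(X_0-1+c)/\varphi(X_0-c)$, which under $P_\theta$ is log-normal and independent of $T$. Hence its $q$th absolute moment about $1$ is $O(\varepsilon_n(\theta))$.

Let $d$ be the supremum in the statement. By (\ref{eq:twice}), $\int f_Q\,\dd G_\theta$ is within $2d$ of $\Phi(\pi(\theta)_1)$ for every $\theta\in\Theta$. Lemma~\ref{lem:priors} with $f_1=f_Q$ then gives a constant that is within $2d+\delta$ of both $\Phi(0)$ and $\Phi(1)$. Letting $\delta\to0$ yields $4d\geq\Phi(1)-\Phi(0)>1/3$.
\end{proof}

Combining Theorem~\ref{thm:main} with Lauritzen's theorem gives the Gaussian form of the result of \citet{blackwell:82}.

\begin{corr}\label{cor:bayes}
For every non-constant Borel function $g:\CC\to[0,1]$, the statistic $T$ is Bayes sufficient, but not sufficient, in the Gaussian sequence model $P^g$.
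\end{corr}
\begin{proof}
Fix a prior. For a kernel in $\LL_0$, the observation and the parameter are conditionally independent given $T$ under their joint law. If kernels converge in total variation at every $\theta$, then so do the joint laws, by bounded convergence. By \citet[Thm.\ 1]{lauritzen:24} and induction, the conditional independence holds for all kernels in every $\LL_\alpha$. Since each Borel function belongs to some Baire class, Theorem~\ref{thm:main} gives the result.
\end{proof}

We turn to convergence that is uniform on compact sets of parameters.

\begin{theorem}\label{thm:compact}
For a Polish space $\Xi$ the following are equivalent.
\begin{enumerate}
\item[(i)] $\Xi$ is $\sigma$-compact.
\item[(ii)] Let $P_{n,\xi}$ and $P_\xi$, $\xi\in\Xi$, be probability measures on any measurable space, with $\Vert P_{n,\xi}-P_\xi\Vert\to0$ uniformly on compact subsets of $\Xi$. If $\AA\cip(\BB,\xi)\cd\HH$ holds for each family $P_n$, then it holds for $P$.
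\item[(iii)] Let $P_n$ be Markov kernels from $\Xi$ to $\RR\times\RR^\NN$ for which $T$ is sufficient. If they converge as in (ii) to a Gaussian sequence model $P$ whose means are continuous functions of $\xi$, then $T$ is sufficient for $P$.
\end{enumerate}
In particular, a separable Banach space satisfies (ii) or (iii) if and only if it has finite dimension.
\end{theorem}
\begin{proof}
Assume (i). Let $A\in\AA$, let $Z_n$ be a common version for $P_n$, and let $Z_\xi=P_\xi(A\cd\BB\vee\HH)$. The sign $s$ of $Z_\xi-Z_n$ is $\BB\vee\HH$-measurable, so
\begin{equation}\label{eq:l1}
\int|Z_\xi-Z_n|\,\dd P_\xi=\int s\,(\one_A-Z_n)\,\dd(P_\xi-P_{n,\xi})\leq2\Vert P_{n,\xi}-P_\xi\Vert.
\end{equation}
Let compact sets $C_j$ increase to $\Xi$, and choose $n_j$ with $\Vert P_{n_j,\xi}-P_\xi\Vert\leq2^{-j}$ on $C_j$. For every $\xi$ the bounds in (\ref{eq:l1}) are summable along this subsequence, so $Z_{n_j}\to Z_\xi$ a.s.\ $P_\xi$. Hence $\limsup_jZ_{n_j}$ is an $\HH$-measurable common version. This proves (ii), of which (iii) is a special case.

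Suppose now that (i) fails. By (K4), $\Xi$ has a closed subset $\Xi_0$ homeomorphic to $\NN^\NN$. Let $c_0$ be the separable Banach space of sequences tending to zero. The set
$$\bigl\{\bigl(\theta,\pi(\theta)_1,(\varepsilon_n(\theta))_n\bigr):\theta\in\Theta\bigr\}\subseteq\RR^\NN\times\RR\times c_0$$
is Borel, being the graph of a Borel map. By (K3) it is the image of $\Xi_0$ under a continuous map $\xi\mapsto(\theta(\xi),\mu(\xi),e(\xi))$. Extend $\mu$ and the coordinates of $\theta$ continuously to $\Xi$ by Tietze's theorem, and let $d(\xi)$ be the distance from $\xi$ to $\Xi_0$.

Split $T$ into three infinite sequences $T'$, $Y$ and $Y'$. Let $P_\xi$ be the Gaussian sequence model in which $X_0$ has mean $\mu(\xi)$, $T'$ has mean $\theta(\xi)$, each $Y_i$ has mean $d(\xi)$, and each $Y_i'$ has mean $d(\xi)\mu(\xi)$. Let $\bar Y$ and $\bar Y'$ be the limits of the averages of $Y$ and $Y'$, taken as zero where no finite limit exists. Put $\hat\mu_n=\bar Y'/\bar Y$ if $\bar Y>0$, and $\hat\mu_n=S_{n,1}(T')$ otherwise. Define $P_{n,\xi}$ by keeping the law of $T$ and letting $X_0\cd T\sim N(\hat\mu_n,1)$. Then $T$ is sufficient for $P_n$.

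By the strong law of large numbers, $P_{n,\xi}=P_\xi$ outside $\Xi_0$, and $\Vert P_{n,\xi}-P_\xi\Vert\leq e_n(\xi)$ on $\Xi_0$. If $C\subseteq\Xi$ is compact, then $e(C\cap\Xi_0)$ is compact in $c_0$, so its members tend to zero uniformly. The convergence is therefore uniform on $C$.

If $T$ were sufficient for $P$, there would be a common version of $P_\xi(X_0>0\cd T',Y,Y')$. For $\xi\in\Xi_0$, the sequences $Y$ and $Y'$ are standard normal and independent of $T'$. Integrating them out would give a Borel function $f$ with $\int f\,\dd G_\theta=\Phi(\pi(\theta)_1)$ for all $\theta\in\Theta$, contrary to Corollary~\ref{cor:constant}. So (iii) fails.

Finally, compact subsets of an infinite-dimensional Banach space are nowhere dense, so by Baire's theorem such a space is not $\sigma$-compact.
\end{proof}

Almost everywhere convergence of densities behaves differently. It preserves sufficiency without any uniformity, even when the dominating measure depends on the parameter.

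\begin{theorem}\label{thm:density}
Let $P_{n,\xi}$ and $P_\xi$ be probability measures on a standard Borel space $\Omega$, where $\xi$ ranges over an arbitrary set. Suppose that for each $\xi$ they have densities with respect to a $\sigma$-finite measure $\mu_\xi$, and that the density of $P_{n,\xi}$ converges to that of $P_\xi$ almost everywhere $\mu_\xi$.
\begin{enumerate}
\item[(i)] If a statistic with values in a standard Borel space is sufficient for every $P_n$, then it is sufficient for $P$.
\item[(ii)] There are such families for which a statement $\AA\cip(\BB,\xi)\cd\HH$ holds for every $P_n$ and fails for $P$.
\end{enumerate}
\end{theorem}
\begin{proof}
(i) Call the statistic $R$, and identify each measure on $\Omega$ with its image under $\omega\mapsto(R(\omega),\omega)$. Since $\Omega$ is standard Borel, sufficiency gives a regular conditional distribution $K_n(r,\cdot)$ given $R=r$ that serves all the measures $P_{n,\xi}$ \citep[Thm.\ 2.6.1]{lehmann:05}. Let $\kappa_r=\sum_n2^{-n}K_n(r,\cdot)$, and let $h_n(r,\omega)$ be a finite and jointly measurable density of $K_n(r,\cdot)$ with respect to $\kappa_r$. With the conventions $c/0=\infty$ for $c\geq0$ and $1/\infty=0$, define
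$$h(r,\omega)=\left\{\int\limsup_n\frac{h_n(r,\omega')}{h_n(r,\omega)}\,\kappa_r(\dd\omega')\right\}^{-1}.$$
This function is measurable and does not depend on $\xi$.

Fix $\xi$. Let $\nu$ be the mixture, with weights $2^{-n}$, of the laws of $R$ under $P_{n,\xi}$, and let $a_n$ be the densities of these laws with respect to $\nu$. Then $P_{n,\xi}$ has density $a_n(r)h_n(r,\omega)$ with respect to $M(\dd r,\dd\omega)=\nu(\dd r)\kappa_r(\dd\omega)$. Passing through densities with respect to $\mu_\xi+M$, we see that $P_\xi$ has a finite density $f$ with respect to $M$ and that $a_nh_n\to f$ almost everywhere $M$. Under $P_\xi$, the law of $R$ has density $a(r)=\int f(r,\omega)\,\kappa_r(\dd\omega)$ with respect to $\nu$.

For almost every $r$ under this law, $0<a(r)<\infty$ and the convergence holds almost everywhere $\kappa_r$. In particular $a_n(r)>0$ for large $n$. Fix such an $r$ and a point $\omega$ of convergence. If $f(r,\omega)>0$, the integrand defining $h$ equals $f(r,\omega')/f(r,\omega)$ for $\kappa_r$-almost every $\omega'$. If $f(r,\omega)=0$, it is infinite almost everywhere on the set $\{\omega':f(r,\omega')>0\}$, which has positive measure. In both cases $h(r,\omega)=f(r,\omega)/a(r)$. Hence $\min\{1,\int_Ah(R,\omega)\,\kappa_R(\dd\omega)\}$ is a common version of $P_\xi(A\cd R)$ for every Borel set $A$.

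(ii) We use the parameter set $\Theta$ of (\ref{eq:theta}). For binary $y$ and $z$, let $k(y\cd z)$ be $2/3$ if $y=z$ and $1/3$ otherwise. With $c=\pi(\theta)_1$ and $b_n=G_\theta(S_{n,1}\neq c)$, define probability measures on $\{0,1\}\times\RR^\NN$ by
\begin{align*}
Q_\theta(y,\dd t)&=k(y\cd c)\,G_\theta(\dd t),\\
Q_{n,\theta}(y,\dd t)&=\frac{1+\one_{\{S_{n,1}(t)\neq c\}}}{1+b_n}\,k(y\cd S_{n,1}(t))\,G_\theta(\dd t).
\end{align*}
Then $b_n\to0$ and $Q_{n,\theta}\geq Q_\theta/(1+b_n)$. Add to the coordinates $(Y,T)$ a third coordinate $U\in\{0,1,2,\ldots\}$. With $\delta_j$ denoting a point mass, put $P_\theta=Q_\theta\otimes\delta_0$ and
$$P_{n,\theta}=\frac{Q_\theta}{1+b_n}\otimes\delta_0+\left(Q_{n,\theta}-\frac{Q_\theta}{1+b_n}\right)\otimes\delta_n.$$
With respect to $Q_\theta$ times counting measure, the density of $P_{n,\theta}$ converges everywhere to $\one_{\{U=0\}}$, which is the density of $P_\theta$. Take $\AA=\sigma(Y)$, $\BB$ trivial and $\HH=\sigma(T)$. The statement holds for $P_n$, since the conditional law of $Y$ given $T$ is $k(\cdot\cd S_{n,1}(T))$. It fails for $P$ by Corollary~\ref{cor:constant}, since $P_\theta(Y=1)=k(1\cd\pi(\theta)_1)$ is not constant.
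\end{proof}

We close with the limits of the construction. The set $\Theta$ is built for the purpose, the statistics $S_n$ use infinitely many observations, and under the approximating laws (\ref{eq:approx}) the variable $X_0$ is normal only conditionally on $T$. Common versions are required to be measurable with respect to $\sigma(T)$, as in the usual definition of sufficiency. Under the continuum hypothesis, medial limits \citep{meyer:73} of the digits of $S_n$ give a universally measurable function of $T$ that equals $\pi(\theta)$ almost surely for every $\theta\in\Theta$, so our examples do not exclude universally measurable versions. Finally, the proof of Corollary~\ref{cor:bayes} shows that $T$ is Bayes sufficient for every kernel in $\bigcup_\alpha\LL_\alpha$. We have not determined whether the converse holds.

\section{Acknowledgements}
The idea of defeating a Borel function by Baire category, with rare excursions that steer the sample into a comeagre set, is that of \citet{blackwell:80}. Lemma~\ref{lem:priors} adapts it to independent observations. The second moment calculation in Lemma~\ref{lem:coin} is borrowed from the detection of a sparse signal at height $\sqrt{2\log m}$, as in \citet{burnashev:90} and \citet{ingster:97}.

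\end{document}
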